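\documentclass[final]{siamltex}

\usepackage{amsfonts, amsmath, amssymb}

\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\sc Variance-Independent Approximate Decoupling of Affine Stochastic Galerkin Systems with Uniform Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider stochastic Galerkin systems whose coefficient depends affinely on independent uniform random variables. The coefficient is only required to be nonnegative and to have positive mean. For scalar diffusion and a total degree space of dimension $N$, we construct a preconditioner that consists of at most $(1+\eta)N$ independent deterministic solves between two dense transforms, for any $0<\eta\le1$. The condition number is at most $C\eta^{-10}$ with an absolute constant $C$. Thus it is bounded independently of the mesh, the polynomial degree, the number of random variables and the variance, although these systems are known to admit no exact decoupling. A second, multilevel preconditioner applies to every downward closed index set and every positive semidefinite affine family of matrices with definite mean. It needs $O(N\log^{9/2}N)$ deterministic solves and no dense transform. For scalar diffusion with linear finite elements on shape regular meshes, it yields a randomized solver whose running time is nearly linear in the number of unknowns, uniformly in the coefficient.
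\end{abstract}

\section{Introduction}

Elliptic equations with random coefficients are a basic model for diffusion in media whose properties are only partly known. Once the coefficient has been expanded in $m$ random variables, the solution can be approximated by polynomials in these variables. Sampling and collocation methods do this by solving independent deterministic problems. The stochastic Galerkin method gives the best approximation in the energy norm from a polynomial space of dimension $N$, but it couples $N$ deterministic problems into one linear system. Which approach is cheaper depends on the cost of solving that system \cite{dexter}. Ideally, the coupled system would cost about as much as $N$ uncoupled ones.

For affine coefficients and tensor product spaces this ideal is attained: double orthogonal polynomials make the Galerkin matrix block diagonal \cite{btz}. These spaces have dimension $(p+1)^m$, however, and one usually prefers the much smaller space of polynomials of total degree at most $p$. Ernst and Ullmann \cite{ernst-ullmann} proved that no such diagonalization exists for that space. The matrix can still be factored through a quadrature rule \cite{constantine}, but the factors are rectangular and do not give its inverse.

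Much work has therefore gone into preconditioning. Examples are the mean-based preconditioner \cite{ghanem-kruger, powell-elman}, the Kronecker product preconditioner \cite{ullmann}, truncation preconditioners \cite{bespalov}, and methods that use the hierarchy of polynomial degrees \cite{rosseel, sousedik}. The difficult case is that of large variance, where the coefficient comes close to zero. There, every preconditioner given by a single Kronecker product can have a condition number of order $p^2$ or worse (Remark \ref{rem:kron}). With large variance in mind, Zheng, Lin and Xu \cite{zlx} proposed a block triangular preconditioner that splits off the polynomials of top degree. They observed convergence rates uniform in the mesh size $h$, in $p$ and in $m$, and proved a quantitative lower eigenvalue bound for $p=1$. Two-level bounds for general $p$ were obtained by Pultarov\'a \cite{pultarova} and by Kub\'inov\'a and Pultarov\'a \cite{kubinova}. A two-level method still contains a coupled problem of degree $p-1$. Removing it by a W-cycle over the degrees costs at least $2^p$ deterministic solves, whereas $N\le(p+1)^m$. To our knowledge, no published method has been shown to need only $O(N)$ deterministic solves uniformly in $h$, $p$, $m$ and the coefficient.

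Here we give such a method. Let $A$ be the Galerkin matrix, and let $K(y)$ be the deterministic stiffness matrix at the parameter value $y$. We prove two results.
\begin{itemize}
\item Consider scalar diffusion with a nonnegative affine coefficient of positive mean, independent uniform variables, and a total degree space. For $0<\eta\le 1$ there are $N'\le(1+\eta)N$ points $y_i$ and vectors $g_i\in\R^N$, independent of the coefficient and the mesh, such that
$$
B=\sum_{i=1}^{N'} g_ig_i^T\otimes K(y_i)^{-1}\qquad\text{satisfies}\qquad \kappa(BA)\le C\eta^{-10}
$$
with an absolute constant $C$ (Theorem \ref{thm:main}). A matrix of this form is singular if $N'<N$, so the count is optimal up to the factor $1+\eta$. The result also holds for symmetric beta variables with shape parameter at least $1/2$.
\item For independent uniform variables, any downward closed index set, and any positive semidefinite affine family $K(y)$ with definite mean, an inverse of $A$ up to a fixed factor can be applied with $O(N\log^{9/2}N)$ deterministic solves and $O(N\log^{11/2}N)$ matrix-vector products and vector updates of deterministic size (Theorem \ref{thm:lower}). For scalar diffusion and linear elements on shape regular meshes, this gives a randomized solver of nearly linear complexity (Corollary \ref{cor:time}).
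\end{itemize}

The first result rests on a Hardy inequality in the total degree, which controls all levels of the hierarchy of \cite{zlx} at once. It lets us cut the hierarchy into overlapping bands whose width is proportional to their distance from the top degree. On each band the Galerkin inverse can be replaced by a pointwise inverse, and the pointwise inverse can be sampled at about as many points as the band has basis functions. The second result rests on the fact that a degree-lowering shift is a contraction in the energy norm. We borrow several tools: the pointwise treatment of the coefficient in \cite{pultarova, kubinova}, the IMS localization formula \cite{simon}, the sparsification theorem of Batson, Spielman and Srivastava \cite{bss}, multiple semicoarsening \cite{mulder}, and the polynomial acceleration of multilevel recursions \cite{amli}.

Section \ref{sec:model} states the problem and the assumptions. Section \ref{sec:structure} derives the structural properties of $A$, including the Hardy inequality. The two preconditioners are defined in Section \ref{sec:prec} and analyzed in Section \ref{sec:analysis}. Section \ref{sec:cost} discusses their arithmetic cost.

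\section{Model problem and stochastic Galerkin discretization}
\label{sec:model}

Let $D\subset\R^d$ be a bounded domain and let $\Gamma=[-1,1]^m$ with $m\ge1$. The model problem is
\begin{equation}
-\nabla\cdot(a(x,\xi)\nabla u(x,\xi))=f(x)\ \text{ in } D,\qquad u(x,\xi)=0\ \text{ on }\partial D,
\label{model}
\end{equation}
where $\xi\in\Gamma$ is a random vector with independent components. We write $\E$ for the expectation.

\subsection{The random coefficient}
We assume that $\xi_k$ has a density proportional to
\begin{equation}
(1-t^2)^{\lambda_k-1/2},\qquad \lambda_k\ge0 .
\label{beta}
\end{equation}
The uniform distribution is the case $\lambda_k=1/2$. As in a truncated Karhunen--Lo\`eve expansion, the coefficient is affine. With $\bar a,a_k\in L^\infty(D)$ we assume that, almost everywhere in $D$,
\begin{equation}
a(x,\xi)=\bar a(x)+\sum_{k=1}^m a_k(x)\xi_k,\qquad \bar a(x)>0,\qquad \sum_{k=1}^m|a_k(x)|\le\bar a(x).
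\label{coef}
\end{equation}
The last condition says exactly that $a\ge0$ on $\Gamma$. No positive lower bound for $a$ is needed.

\subsection{Stochastic Galerkin discretization}
Let $X_h\subset H_0^1(D)$ be any subspace of finite dimension $N_x$, with a fixed basis. Let $K_0,K_1,\dots,K_m$ be the stiffness matrices of $\bar a,a_1,\dots,a_m$, and put
$$
K(\xi)=K_0+\sum_{k=1}^m\xi_kK_k .
$$
We write $X\preceq Y$ if $Y-X$ is positive semidefinite. An affine family of symmetric matrices is called \emph{admissible} if $K_0$ is symmetric positive definite (SPD) and $K(\xi)\succeq0$ on $\Gamma$. Condition (\ref{coef}) gives an admissible family. So do tensor-valued diffusion and linear elasticity with affine, positive definite material tensors. Since $K(\xi)+K(-\xi)=2K_0$, every admissible family satisfies
\begin{equation}
(1-|\xi|_\infty)K_0\preceq K(\xi)\preceq 2K_0,\qquad \xi\in\Gamma .
\label{Kbounds}
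\end{equation}

Let $\psi_\alpha$, $\alpha\in\mathbb{N}_0^m$, be the products of the univariate orthonormal polynomials. A finite set $\Lambda\subset\mathbb{N}_0^m$ is \emph{downward closed} if $\alpha\in\Lambda$ and $0\le\alpha'\le\alpha$ imply $\alpha'\in\Lambda$. The main example is the total degree set $\{|\alpha|\le p\}$, where $|\alpha|=\sum_k\alpha_k$. Put $N=|\Lambda|$. The Galerkin matrix is
\begin{equation}
A=A(K,\Lambda)=I\otimes K_0+\sum_{k=1}^mG_k\otimes K_k,\qquad G_k=\big(\E[\xi_k\psi_\alpha\psi_{\alpha'}]\big)_{\alpha,\alpha'\in\Lambda}.
\label{A}
\end{equation}
We identify a block vector $(u_\alpha)_{\alpha\in\Lambda}$ with the $\R^{N_x}$-valued polynomial $\sum u_\alpha\psi_\alpha$. These polynomials form a space $V_\Lambda$, denoted by $V_p$ in the total degree case. For arbitrary square integrable functions $u,v:\Gamma\to\R^{N_x}$ we set
$$
(u,v)=\E[u^Tv],\qquad (u,v)_a=\E[u^TK(\xi)v],\qquad \|u\|_0^2=\E[u^TK_0u],
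$$
and $\|u\|_a^2=(u,u)_a$. On $V_\Lambda$ we have $\|u\|_a^2=(u,Au)$, so $A$ is SPD by (\ref{Kbounds}).

A \emph{deterministic solve} is the application of $K(y)^{-1}$ to one vector, for some $y\in(-1,1)^m$. The letters $c$ and $C$ denote positive absolute constants. The constants in $O(\cdot)$ are also absolute unless stated otherwise.

\section{Matrix structures}
\label{sec:structure}

\subsection{Three-term structure}
Consider one variable $t$ with density (\ref{beta}) and parameter $\lambda$. Its orthonormal polynomials satisfy $t\psi_n=\beta_{n+1}\psi_{n+1}+\beta_n\psi_{n-1}$ with $\beta_0=0$. Put
$$
\gamma_n=\beta_{n+1}\psi_n(1)\psi_{n+1}(1)>0,\qquad \gamma_{-1}=0 .
$$
The recurrence at $t=1$ gives $\psi_n(1)^2=\gamma_n+\gamma_{n-1}$. If a polynomial is written as $v=\sum_nc_n\psi_n(1)\psi_n$, then $\E[v^2]=\sum_n\gamma_n(c_n^2+c_{n+1}^2)$ and $\E[tv^2]=2\sum_n\gamma_nc_nc_{n+1}$. Hence
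\begin{equation}
\E[(1\pm t)v^2]=\sum_{n\ge0}\gamma_n(c_n\pm c_{n+1})^2 .
\label{squares}
\end{equation}
The polynomials $\hat\psi_n=\psi_n/\psi_n(1)$ satisfy $(\gamma_n+\gamma_{n-1})t\hat\psi_n=\gamma_n\hat\psi_{n+1}+\gamma_{n-1}\hat\psi_{n-1}$. Comparison with the Gegenbauer recurrence $(2n+2\lambda)t\hat\psi_n=(n+2\lambda)\hat\psi_{n+1}+n\hat\psi_{n-1}$ shows that
\begin{equation}
\gamma_0=1,\qquad \gamma_n/\gamma_{n-1}=(n+2\lambda)/n\ge1\quad(n\ge1).
\label{mono}
\end{equation}
For the uniform distribution, $\gamma_n=n+1$, $\psi_n(1)^2=2n+1$, and $\beta_n=n/\sqrt{4n^2-1}$ for $n\ge1$.

\subsection{Hierarchical structure}
Let $u^{(n)}=\sum_{|\alpha|=n}u_\alpha\psi_\alpha$ be the component of $u$ of degree $n$. We call $d_n=p+1-n$ the \emph{depth} of this degree. The mean energy $\|u\|_0^2$ can exceed $\|u\|_a^2$ by a factor of order $p^2$. The following Hardy inequality shows that such a loss occurs only at large depth.

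\begin{lemma}
\label{lem:hardy}
Under (\ref{beta}) and (\ref{coef}), every $u\in V_p$ satisfies
\begin{equation}
\sum_{n=0}^p d_n^{-2}\,\|u^{(n)}\|_0^2\le 8\,\|u\|_a^2 .
\label{hardy}
\end{equation}
\end{lemma}
\begin{proof}
First let $v=\sum_{n\le q}v_n\psi_n$ be a scalar polynomial in one variable, with $v_n=c_n\psi_n(1)$. Fix a sign and put $b_i=\sqrt{\gamma_i}\,|c_i\pm c_{i+1}|$. Since $c_{q+1}=0$ and $\gamma_n$ is nondecreasing,
$$
|v_n|\le\sqrt{2\gamma_n}\,|c_n|\le\sqrt2\,(b_n+\dots+b_q).
$$
The classical Hardy inequality \cite[Theorem 326]{hlp} states that $\sum_{l\ge1}l^{-2}(z_1+\dots+z_l)^2\le4\sum_lz_l^2$. Applied to $b_q,b_{q-1},\dots,b_0$ and combined with (\ref{squares}), it gives
$$
\sum_{n=0}^q\frac{v_n^2}{(q+1-n)^2}\le8\,\E[(1\pm t)v^2].
$$

Now let $v$ be a scalar polynomial of total degree at most $p$, and fix $k$. Expand $v$ in the orthonormal polynomials $\psi_{\alpha'}$ of the variables other than $\xi_k$. The coefficient of $\psi_{\alpha'}$ is a polynomial in $\xi_k$ of degree at most $q=p-|\alpha'|$, and $q+1-\alpha_k=d_{|\alpha|}$. Summing over $\alpha'$ gives
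$$
\sum_\alpha d_{|\alpha|}^{-2}v_\alpha^2\le8\,\E[w(\xi)v^2]
$$
for $w=1\pm\xi_k$. The same inequality is trivial for $w=1$. By (\ref{coef}), for almost every $x$ the function $a(x,\cdot)/\bar a(x)$ is a convex combination of these weights. Apply the inequality with this weight to each component of the spatial gradient of the finite element function represented by $u$. Multiplying by $\bar a(x)$ and integrating over $D$ proves (\ref{hardy}).
\end{proof}

\begin{remark}
The term $n=p$ of (\ref{hardy}) bounds the Schur complement of the top degree from below. It shows that the eigenvalues of the block triangular preconditioned matrix of \cite{zlx} lie in $[1/8,1]$ for all $p$. Sharper two-level bounds are known \cite{pultarova, kubinova}. What we need is the simultaneous control of all degrees.
\end{remark}

For a bounded function $\chi$ on $\mathbb{N}_0$ we write $\chi u=\sum_n\chi(n)u^{(n)}$. This operator is symmetric with respect to $(\cdot,\cdot)$. The next lemma is a discrete form of the IMS formula.

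\begin{lemma}
\label{lem:ims}
Let $u$ be square integrable, and let finitely many bounded functions $\chi_j$ satisfy $\sum_j\chi_j(n)^2=1$ whenever $u^{(n)}\ne0$. With $e_n=\sum_j(\chi_j(n)-\chi_j(n+1))^2$,
$$
\sum_j\|\chi_ju\|_a^2\le\|u\|_a^2+\sum_ne_n\|u^{(n)}\|_0\|u^{(n+1)}\|_0 .
$$
\end{lemma}
\begin{proof}
By the three-term recurrence, $(u^{(n)},u^{(n')})_a=0$ if $|n-n'|>1$. If $u^{(n)}$ and $u^{(n+1)}$ are both nonzero, then $2\sum_j\chi_j(n)\chi_j(n+1)=2-e_n$. Therefore
$$
\sum_j\|\chi_ju\|_a^2-\|u\|_a^2=-\sum_ne_n\,(u^{(n)},u^{(n+1)})_a .
$$
By orthogonality, $K(\xi)$ may be replaced by $K(\xi)-K_0$ in the products on the right. This matrix lies between $-K_0$ and $K_0$ by (\ref{Kbounds}), and the claim follows.
\end{proof}

\subsection{Tensor product structure}
If $T$ is a linear operator on univariate polynomials, $T_k$ denotes its action in the variable $\xi_k$. Univariate estimates for the two weights $1\pm t$ carry over to every admissible family.

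\begin{lemma}
\label{lem:transfer}
Let $K$ be admissible and let $\varphi:[-1,1]\to[-1,1]$ be affine. Let $K^\varphi$ be the family obtained by substituting $\varphi(\xi_k)$ for $\xi_k$. Suppose that, for $t$ distributed as $\xi_k$, both signs and all polynomials $v$,
$$
\E[(1\pm\varphi(t))(Tv)^2]\le\mu\,\E[(1\pm t)(T'v)^2].
$$
Then $\E[(T_ku)^TK^\varphi(\xi)\,T_ku]\le\mu\|T_k'u\|_a^2$ for all vector-valued polynomials $u$. The same holds with both inequalities reversed.
\end{lemma}
\begin{proof}
Fix the other variables, and let $K_\pm\succeq0$ be the values of $K$ at $\xi_k=\pm1$. Then $2K=\sum_\pm(1\pm\xi_k)K_\pm$ and $2K^\varphi=\sum_\pm(1\pm\varphi(\xi_k))K_\pm$. Apply the hypothesis to the components of $K_\pm^{1/2}u$, add, and integrate over the other variables.
\end{proof}

\section{Block preconditioners}
\label{sec:prec}

\subsection{Decoupling preconditioner}
\label{sec:decouple}
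Let $\Lambda$ be the total degree set, let $0<\eta\le1$, and put $\delta=\eta/7$. If $N<16\delta^{-2}$, we simply take $B=I\otimes K_0^{-1}$. Otherwise $B$ is built as follows.

Let $\vartheta$ be the continuous even function that equals $0$ on $[0,\frac12-\delta]$, equals $\frac\pi2$ on $[\frac12+\delta,\infty)$, and is affine in between. Then $\vartheta(t)+\vartheta(t-1)=\frac\pi2$ on $[0,1]$. For an offset $\ell_*\in[0,1)$, define
$$
\ell_n=\ell_*+\log_2d_n,\qquad \chi_j(n)=\cos\vartheta(\ell_n-j)\qquad(0\le n\le p),
$$
and $\chi_j(n)=0$ for $n>p$. Only the integers $0\le j\le\log_2(p+1)+2$ can give a nonzero $\chi_j$, and all sums over $j$ run through this range. We have
\begin{equation}
\sum_j\chi_j(n)^2=1\quad(n\le p),\qquad\quad \chi_j(n)\ne0\ \Rightarrow\ 2^{j-2}<d_n<2^{j+1}.
\label{support}
\end{equation}
With $\chi_j$ we associate the slightly wider band of scalar polynomials
$$
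Y_j=\mathrm{span}\{\psi_\alpha:\ |\alpha|\le p,\ |\ell_{|\alpha|}-j|<\tfrac12+2\delta\}.
$$
Each $\psi_\alpha$ lies in at most two bands. It lies in two only for a set of offsets of measure at most $4\delta$. By averaging, we can and do fix $\ell_*$ so that
\begin{equation}
\sum_j\dim Y_j\le(1+4\delta)N .
\label{dims}
\end{equation}

The sample points are chosen with the following result.

\begin{lemma}[{\cite[Theorem 3.1]{bss}}]
\label{lem:bss}
Let finitely many vectors $v_i\in\R^l$ satisfy $\sum_iv_iv_i^T=I$, and let $b>1$. There are $s_i\ge0$, at most $\lceil bl\rceil$ of them nonzero, with
$$
I\preceq\sum_is_iv_iv_i^T\preceq\Big(\frac{\sqrt b+1}{\sqrt b-1}\Big)^2I .
$$
\end{lemma}

The tensor Gauss rule with $p+1$ points per variable has positive weights and is exact for products of two elements of $Y_j$. Apply Lemma \ref{lem:bss} with $b=1+\delta$ to the weighted values of an orthonormal basis of $Y_j$ at its nodes. This gives at most $(1+\delta)\dim Y_j+1$ nodes $\zeta_{ji}\in\Gamma$ and weights $\omega_{ji}>0$ such that
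\begin{equation}
\E[v^2]\le\sum_i\omega_{ji}\,v(\zeta_{ji})^2\le C\delta^{-2}\,\E[v^2],\qquad v\in Y_j .
\label{mz}
\end{equation}
This use of sparsification is standard in sampling theory; see \cite{bartel} and \cite[Proposition 8.9]{huang}. We move the nodes toward the origin and define
$$
y_{ji}=\frac{\zeta_{ji}}{1+4^{-j}},\qquad
g_{ji}=\Big(\frac{\omega_{ji}}{1+4^{-j}}\Big)^{1/2}\big(\chi_j(|\alpha|)\,\psi_\alpha(\zeta_{ji})\big)_{|\alpha|\le p}\in\R^N .
$$
The decoupling preconditioner is
\begin{equation}
B=\sum_{j,i}g_{ji}g_{ji}^T\otimes K(y_{ji})^{-1}.
\label{B}
\end{equation}
All the deterministic solves in (\ref{B}) can be carried out in parallel.

\subsection{Multilevel preconditioner}
\label{sec:multilevel}
Now let the variables be uniform, let $K$ be any admissible family, and let $\Lambda$ be any downward closed set.

We call a symmetric matrix $X$ an \emph{approximate inverse} of $A$ if $\frac12A^{-1}\preceq X\preceq\frac32A^{-1}$. Suppose $X_0$ is SPD and the spectrum of $X_0A$ lies in a known interval $[\mu,\kappa\mu]$. Then $\lceil\sqrt\kappa\,\rceil$ steps of the preconditioned Chebyshev iteration, started from zero, define an approximate inverse, because the error polynomial is bounded by $2e^{-2}<\frac12$ on that interval.

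\emph{Coarse spaces.} As in (\ref{squares}), we represent a univariate polynomial $v=\sum_nc_n\sqrt{2n+1}\,\psi_n$ by the sequence $c$. For an integer $M\ge2$, let $P$ be linear interpolation of this sequence:
$$
(Pc)_{iM+r}=(1-r/M)\,c_i+(r/M)\,c_{i+1},\qquad i\ge0,\quad 0\le r<M .
$$
Let $R$ be the reflection $(Rv)(t)=v(-t)$, that is, $(Rc)_n=(-1)^nc_n$. Let $\Lambda_k$ be the set of those $\alpha\in\mathbb{N}_0^m$ that belong to $\Lambda$ after $\alpha_k$ is replaced by $M(\alpha_k+1)-1$. It is downward closed and $|\Lambda_k|\le|\Lambda|/M$. The operators
$$
P_{k,+}=P_k,\qquad P_{k,-}=R_kP_k
$$
map $V_{\Lambda_k}$ injectively into $V_\Lambda$. Their matrices in the orthonormal bases have at most two nonzero entries per row. Let $K^{k,\pm}$ be the admissible family obtained by substituting $\pm(1-(1-\xi_k)/M^2)$ for $\xi_k$, and put
$$
A_{k,\pm}=A(K^{k,\pm},\Lambda_k).
$$
Each coarse problem is thus again a stochastic Galerkin problem. It is posed on a thin box at one face of $\Gamma$, and the degree in the normal direction is divided by $M$.

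\emph{Recursion.} Set
$$
\tau=24mM,\qquad \varrho=\frac1{2m\tau^2},\qquad \bar A=(1-\varrho)A+\varrho\,I\otimes K_0 .
$$
Since $\varrho\,I\otimes K_0\preceq\bar A\preceq2\,I\otimes K_0$, an approximate inverse $\bar X$ of $\bar A$ is obtained from $O(m^{3/2}M)$ Chebyshev steps preconditioned by $I\otimes K_0^{-1}$. Let $X_{k,\pm}$ be approximate inverses of $A_{k,\pm}$, constructed recursively, and put
\begin{equation}
X_0=\bar X+M^{-2}\sum_{k,\pm}P_{k,\pm}X_{k,\pm}P_{k,\pm}^T .
\label{X0}
\end{equation}
Terms with empty $\Lambda_k$ are omitted, so the recursion terminates. We will show that the spectrum of $X_0A$ lies in $[c_0,C_0m]$, with absolute constants that do not depend on $M$. We choose
\begin{equation}
\nu=\big\lceil\sqrt{C_0m/c_0}\,\big\rceil,\qquad M=4m\nu,
\label{nuM}
\end{equation}
and let $X(K,\Lambda)$ be the result of $\nu$ Chebyshev steps for $A$ preconditioned by $X_0$.

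\emph{Splitting by supports.} The number $m$ can be as large as $N-1$, even if every variable occurs in $\Lambda$, so one more step is needed. Let $p$ be the largest entry of any $\alpha\in\Lambda$. Let $J$ and $J'$ be the symmetric tridiagonal matrices of order $p+1$ with zero diagonal and off-diagonal entries
$$
\beta_1,\beta_2,\dots,\beta_p\qquad\text{and}\qquad 0,\beta_1,\dots,\beta_{p-1},
$$
respectively. The matrix $G_k$ is the principal submatrix, on $\Lambda$, of $J$ acting in the $k$th index. Let $A'$ be defined by (\ref{A}) with $J'$ in place of $J$.

The matrix $A'$ does not couple indices with different supports. Its diagonal block for a support $T\subset\{1,\dots,m\}$ is $A(K|_T,\Lambda^T)$. Here $K|_T$ is obtained by setting the variables outside $T$ to zero, and
$$
\Lambda^T=\{(\alpha_k-1)_{k\in T}:\ \alpha\in\Lambda,\ \mathrm{supp}\,\alpha=T\}
$$
is downward closed. We treat this block with $X(K|_T,\Lambda^T)$, or with $K_0^{-1}$ if $T$ is empty. The multilevel preconditioner $B_{ML}$ is the approximate inverse of $A$ obtained by Chebyshev iteration with this block diagonal preconditioner.

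\section{Convergence analysis}
\label{sec:analysis}

\subsection{Total degree spaces}
We use the notation of Section \ref{sec:decouple} and put
$$
K_{[j]}(\xi)=K(\xi)+4^{-j}K_0,\qquad \|v\|_{[j]}^2=\|v\|_a^2+4^{-j}\|v\|_0^2 .
$$
The first lemma replaces $A^{-1}$ by pointwise inverses.

\begin{lemma}
\label{lem:bands}
For $r\in V_p$ let $I_j(r)=\E[(\chi_jr)^TK_{[j]}(\xi)^{-1}\chi_jr]$. Then
$$
\frac{\delta^2}{17}\,(r,A^{-1}r)\le\sum_jI_j(r)\le\frac{63}{\delta^2}\,(r,A^{-1}r).
$$
\end{lemma}
\begin{proof}
\emph{Lower bound.} The curve $t\mapsto(\cos\vartheta(t-j))_{j\in\mathbb{Z}}$ has Euclidean speed at most $\pi/(4\delta)$. Also $\ln(d_n/d_{n+1})\le(d_nd_{n+1})^{-1/2}$ for $n<p$. So the numbers $e_n$ of Lemma \ref{lem:ims} satisfy $e_n\le2\delta^{-2}/(d_nd_{n+1})$ for $n<p$. By (\ref{support}), $4^{-j}\le4d_n^{-2}$ wherever $\chi_j(n)\ne0$. For $u\in V_p$, Lemmas \ref{lem:ims} and \ref{lem:hardy} now give
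$$
\sum_j\|\chi_ju\|_{[j]}^2\le\|u\|_a^2+(2\delta^{-2}+4)\sum_nd_n^{-2}\|u^{(n)}\|_0^2\le17\delta^{-2}\|u\|_a^2 ,
$$
where we used $\delta\le1/7$. By the Cauchy--Schwarz inequality,
$$
(r,u)^2=\Big(\sum_j(\chi_jr,\chi_ju)\Big)^2\le17\delta^{-2}\|u\|_a^2\sum_jI_j(r).
$$
The choice $u=A^{-1}r$ gives the lower bound.

\emph{Upper bound.} Fix $j$. Let $\Theta(z)=\vartheta(\ell_*+\log_2z-j)$ for $z>2^{j-2}$, and $\Theta(z)=\pi/2$ for all other real $z$. Then $\chi_j(n)=\cos\Theta(d_n)$ for every $n\ge0$, including $n>p$. The function $\Theta$ has Lipschitz constant at most $\pi2^{-j}/(\delta\ln2)$. We apply Lemma \ref{lem:ims} to the pair $\cos\Theta(d_n)$, $\sin\Theta(d_n)$, for which $e_n\le21\delta^{-2}4^{-j}$. For every square integrable $v$ this gives
$$
\|\chi_jv\|_a^2\le\|v\|_a^2+21\delta^{-2}4^{-j}\|v\|_0^2\le21\delta^{-2}\|v\|_{[j]}^2 .
$$
Since $|\ell_n-\ell_{n+1}|\le1$, the supports of $\chi_j$ and $\chi_{j'}$ neither meet nor contain adjacent degrees when $|j-j'|\ge3$. In that case the ranges of $\chi_j$ and $\chi_{j'}$ are orthogonal in $(\cdot,\cdot)_a$.

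Put $v_j(\xi)=K_{[j]}(\xi)^{-1}(\chi_jr)(\xi)$ and $u=\sum_j\chi_jv_j\in V_p$. Grouping the indices $j$ modulo $3$, we obtain
$$
\|u\|_a^2\le63\delta^{-2}\sum_j\|v_j\|_{[j]}^2=63\delta^{-2}\sum_jI_j(r).
$$
Finally, $\sum_jI_j(r)=(r,u)\le(r,A^{-1}r)^{1/2}\|u\|_a$, and the upper bound follows.
\end{proof}

The integrand of $I_j(r)$ is a rational function that depends on $K$. To sample it with (\ref{mz}), we compare it with a sum of squares of elements of $Y_j$. This requires a polynomial of low degree that is comparable to $z^{-1/2}$.

\begin{lemma}
\label{lem:poly}
For each $j\ge0$ there is a polynomial $q_j$ of degree at most $\delta2^{j-3}$ such that
$$
\frac{\delta}{4\pi^2}\le\sqrt z\,q_j(z)\le8,\qquad 4^{-j}\le z\le3 .
$$
\end{lemma}
\begin{proof}
Write $z=4\sin^2(\theta/2)$ with $0<\theta<\pi$. The Fej\'er kernel
$$
F_n=\frac{\sin^2(n\theta/2)}{n\sin^2(\theta/2)}
$$
is a polynomial of degree $n-1$ in $z$, and $0\le F_n\le\min\{n,4/(nz)\}$. Let $n_*$ be the largest power of two not exceeding $\delta2^{j-3}+1$, and put $q_j=F_1+F_2+F_4+\dots+F_{n_*}$. The terms with $n\le2/\sqrt z$ sum to at most $4/\sqrt z$, and so do the remaining terms. This proves the upper bound.

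If $n\le2/\sqrt z$, then $n\theta\le\pi$ and hence $F_n\ge4n/\pi^2$. The largest such $n$ in the sum is at least $\min\{n_*,1/\sqrt z\}$. Since $n_*\ge\delta2^{j-4}\ge\delta/(16\sqrt z)$, the lower bound follows.
\end{proof}

We can now prove the first main result.

\begin{theorem}
\label{thm:main}
Let $\xi_1,\dots,\xi_m$ be independent with densities (\ref{beta}). Let $\Lambda=\{|\alpha|\le p\}$, $N=|\Lambda|$ and $0<\eta\le1$. There are $N'\le(1+\eta)N$ points $y_i\in(-1,1)^m$ and vectors $g_i\in\R^N$, depending only on $m$, $p$, $\eta$ and the densities, with the following property. For every coefficient satisfying (\ref{coef}) and every space $X_h$,
\begin{equation}
c\,\eta^4A^{-1}\preceq\sum_{i=1}^{N'}g_ig_i^T\otimes K(y_i)^{-1}\preceq C\eta^{-6}A^{-1},
\label{main}
\end{equation}
where $c$ and $C$ are absolute constants.
\end{theorem}
\begin{proof}
Note that $p+1\le N$. Suppose first that $N<16\delta^{-2}$. By Lemma \ref{lem:hardy} and (\ref{Kbounds}),
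$$
(8N^2)^{-1}A^{-1}\preceq I\otimes K_0^{-1}\preceq2A^{-1}.
$$
So (\ref{main}) holds with $y_i=0$ and the $N$ unit vectors $g_i$.

Now let $N\ge16\delta^{-2}$, and let $B$ be given by (\ref{B}). There are at most $\log_2N+3\le4\sqrt N\le\delta N$ bands. By (\ref{dims}), the number of points is at most
$$
(1+\delta)(1+4\delta)N+\delta N\le(1+7\delta)N=(1+\eta)N .
$$

Fix $r\in V_p$ and put $\Phi_j(\xi)=(\chi_jr)(\xi)^TK_{[j]}(\xi)^{-1}(\chi_jr)(\xi)$. Since $K_{[j]}(\zeta_{ji})=(1+4^{-j})K(y_{ji})$, we have
$$
(r,Br)=\sum_j\sum_i\omega_{ji}\Phi_j(\zeta_{ji}),\qquad I_j(r)=\E[\Phi_j].
$$
The symmetric matrix $Z_j(\xi)=K_0^{-1/2}K_{[j]}(\xi)K_0^{-1/2}$ is affine in $\xi$ and has its spectrum in $[4^{-j},3]$. Define the vector-valued polynomial
$$
W_j(\xi)=q_j(Z_j(\xi))\,K_0^{-1/2}(\chi_jr)(\xi).
$$
By Lemma \ref{lem:poly}, at every point of $\Gamma$,
\begin{equation}
c\,\delta^2\,\Phi_j(\xi)\le W_j(\xi)^TW_j(\xi)\le64\,\Phi_j(\xi).
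\label{pointwise}
\end{equation}

We claim that every component of $W_j$ belongs to $Y_j$. The entries of $q_j(Z_j(\xi))$ have total degree at most $\delta2^{j-3}$. By the three-term recurrence, multiplication by such an entry moves a component of degree $n$ only to degrees $n'$ with $|n'-n|\le\delta2^{j-3}$. If $\chi_j(n)\ne0$, then $d_n>2^{j-2}$ and hence $|d_{n'}/d_n-1|\le\delta/2$. It follows that $n'\le p$ and $|\ell_{n'}-\ell_n|\le\delta$. Since $|\ell_n-j|<\frac12+\delta$, the claim is proved.

We may therefore apply (\ref{mz}) to the components of $W_j$. Together with (\ref{pointwise}) this gives
$$
c\,\delta^2I_j(r)\le\sum_i\omega_{ji}\Phi_j(\zeta_{ji})\le C\delta^{-4}I_j(r).
$$
Summing over $j$ and using Lemma \ref{lem:bands} proves (\ref{main}).
\end{proof}

Take $\eta=1$. For any right-hand side and $0<\varepsilon\le\frac12$, the conjugate gradient method preconditioned by $B$ then reduces the energy error by the factor $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. Each iteration contains at most $2N$ deterministic solves.

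\begin{remark}
\label{rem:kron}
A single Kronecker product cannot achieve (\ref{main}). Take uniform variables, $\bar a=1$, and $a_k=0$ for $k\ge2$. Let $a_1=\pm1$ on the disjoint supports of two basis functions $\phi_\pm$. The matrix $G_1$ has eigenvectors $v_\pm$ with eigenvalues $\pm z$, where $z$ is the largest zero of the Legendre polynomial of degree $p+1$. Let $\mathcal{R}(v,\phi)$ be the Rayleigh quotient of $A$ at $v\otimes\phi$ relative to any SPD matrix $G\otimes\tilde K$. Then
$$
\frac{\mathcal{R}(v_+,\phi_+)\,\mathcal{R}(v_-,\phi_-)}{\mathcal{R}(v_+,\phi_-)\,\mathcal{R}(v_-,\phi_+)}=\Big(\frac{1+z}{1-z}\Big)^2 .
$$
So the condition number is at least $(1+z)/(1-z)\ge cp^2$.
\end{remark}

\subsection{Downward closed index sets}
We return to the setting of Section \ref{sec:multilevel}. For a univariate polynomial $v$ with sequence $c$, define
$$
(Sc)_n=c_{n+1},\qquad |v|^2=\sum_n(n+1)c_n^2,\qquad |v|_\pm=|(I\pm S)v| .
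$$
Then $\E[v^2]\le2|v|^2$, and $\E[(1\pm t)v^2]=|v|_\pm^2$ by (\ref{squares}). The shift $S$ is a contraction for $|\cdot|$, and therefore for $|\cdot|_\pm$. By Lemma \ref{lem:transfer}, $S_k$ is a contraction for $\|\cdot\|_a$. The reflection $R$ satisfies $RSR=-S$ and exchanges $|\cdot|_+$ and $|\cdot|_-$.

We use the filter $L=(I+\tau(I-S))^{-1}$. It is a power series in $S$, so $L_k$ maps $V_\Lambda$ into itself. In any inner product for which $S$ is a contraction, the product of $Lv$ with $(I-L)v=\tau(I-S)Lv$ is nonnegative. In the corresponding norm we thus have
\begin{equation}
\|Lv\|^2+\|(I-L)v\|^2\le\|v\|^2,\qquad \|(I-S)Lv\|\le\tau^{-1}\|v\| .
\label{filter}
\end{equation}
The same holds for $RLR$, with $-S$ in place of $S$.

The first lemma identifies the coarse matrices.

\begin{lemma}
\label{lem:coarse}
For all $M\ge2$, $\ cM^2A_{k,\pm}\preceq P_{k,\pm}^TAP_{k,\pm}\preceq CM^2A_{k,\pm}$.
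\end{lemma}
\begin{proof}
By reflection it suffices to treat $P_{k,+}$. Let $\varphi(t)=1-(1-t)/M^2$. By Lemma \ref{lem:transfer}, we must show that $|Pv|_\pm^2$ and $M^2\E[(1\pm\varphi)v^2]$ agree up to absolute factors. For the minus sign,
$$
|Pv|_-^2=\sum_i\Big(i+\frac{M+1}{2M}\Big)(c_i-c_{i+1})^2,\qquad M^2\E[(1-\varphi)v^2]=\sum_i(i+1)(c_i-c_{i+1})^2 ,
$$
and these agree up to a factor $2$. For the plus sign, put $t_r=(r+\frac12)/M$. Then
$$
|Pv|_+^2=4\sum_i\sum_{r=0}^{M-1}(iM+r+1)\big((1-t_r)c_i+t_rc_{i+1}\big)^2,
$$
and $M(i+1)t_r\le iM+r+1\le M(i+1)$. The quadratic form $M^{-1}\sum_rt_r((1-t_r)z_1+t_rz_2)^2$ on $\R^2$ is positive definite for each $M\ge2$. It converges to a positive definite form as $M\to\infty$, so it is uniformly positive definite. Hence $|Pv|_+^2$ is equivalent to
$$
M^2\sum_i(i+1)(c_i^2+c_{i+1}^2)=M^2\E[v^2].
$$
Since $1\le1+\varphi\le2$, the proof is complete.
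\end{proof}

Next we approximate $Lv$ from the coarse space without raising the degree. Let $\Pi$ replace a sequence by its piecewise linear interpolant at the multiples of $M$, and put
$$
U=\frac{I+S}{2}\cdot\frac1M\sum_{i=M}^{2M-1}S^i,\qquad Q=\Pi UL .
$$
Because $U$ lowers the degree by at least $M$, we have $Q_kV_\Lambda\subset P_kV_{\Lambda_k}$.

\begin{lemma}
\label{lem:approx}
For both signs, $|(L-Q)v|_\pm\le6(M/\tau)\,|v|_\pm$.
\end{lemma}
\begin{proof}
We first show that, for a finitely supported sequence $z$ and $e=z-\Pi z$,
\begin{equation}
|e|\le M|(I-S)e|,\qquad |(I-S)e|\le2M|(I-S)^2z| .
\label{interp}
\end{equation}
Fix a block $\mathcal{I}=\{iM,\dots,iM+M-1\}$ and $n\in\mathcal{I}$. Since $e_{iM+M}=0$,
$$
\sqrt{n+1}\,|e_n|\le\sum_{l\in\mathcal{I}}\sqrt{l+1}\,|e_l-e_{l+1}| .
$$
The Cauchy--Schwarz inequality and summation over $n$ and $i$ give the first bound.

For the second, put $f=(I-S)z$ and $g=(I-S)f$. Let $\bar f$ be the mean of $f$ on $\mathcal{I}$. Then $e_n-e_{n+1}=f_n-\bar f$, and
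$$
f_n-f_{iM+M}=\sum_{l\in\mathcal{I},\ l\ge n}g_l,\qquad \bar f-f_{iM+M}=\sum_{l\in\mathcal{I}}s_lg_l,\qquad s_l=\frac{l-iM+1}{M}\le1 .
$$
Since $(n+1)s_l^2\le M(i+1)s_l\le l+1$, we get $\sqrt{n+1}\,|f_n-\bar f|\le2\sum_{l\in\mathcal{I}}\sqrt{l+1}\,|g_l|$. The second bound follows as the first did.

Now take $z=ULv$, so that $(L-Q)v=(I-U)Lv+e$. The operator $U$ is a convex combination of powers $S^i$ with $i\le2M$, and $I-S^i=(I+\dots+S^{i-1})(I-S)$. By (\ref{filter}),
$$
|(I-U)Lv|_\pm\le2(M/\tau)|v|_\pm .
$$
We factor $(I-S)^2z$ in two ways:
$$
(I-S)^2z=(I-S)L\cdot U\cdot(I-S)v=(I-S)L\cdot\frac{S^M-S^{2M}}{2M}\cdot(I+S)v .
$$
Thus $|(I-S)^2z|\le\tau^{-1}|v|_-$ and $|(I-S)^2z|\le(M\tau)^{-1}|v|_+$. By (\ref{interp}), $|e|_-\le2(M/\tau)|v|_-$ and $|e|_+\le2|e|\le4(M/\tau)|v|_+$.
\end{proof}

These estimates give a stable splitting whose constant does not grow with $m$.

\begin{lemma}
\label{lem:split}
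Every $u\in V_\Lambda$ can be written as $u=v+\sum_{k,\pm}w_{k,\pm}$ with $v\in V_\Lambda$, $w_{k,\pm}\in P_{k,\pm}V_{\Lambda_k}$ and
$$
(v,\bar Av)+\sum_{k,\pm}\|w_{k,\pm}\|_a^2\le24\,\|u\|_a^2 .
$$
\end{lemma}
\begin{proof}
Number the pairs $(k,\pm)$ by $i=1,\dots,2m$. Let $(L^{(i)},Q^{(i)})$ be $(L_k,Q_k)$ for the plus sign, and $(R_kL_kR_k,R_kQ_kR_k)$ for the minus sign. Put
$$
v_0=u,\qquad v_i=(I-L^{(i)})v_{i-1},\qquad w_i=Q^{(i)}v_{i-1}.
$$
By (\ref{filter}), $\|v_i\|_a\le\|u\|_a$ and $\sum_i\|L^{(i)}v_{i-1}\|_a^2\le\|u\|_a^2$. By Lemmas \ref{lem:approx} and \ref{lem:transfer} and the choice of $\tau$,
$$
\|L^{(i)}v_{i-1}-w_i\|_a\le\|u\|_a/(4m).
$$
Consequently, with some $u'\in V_\Lambda$,
$$
u=v_{2m}+\sum_iw_i+u',\qquad \|u'\|_a\le\tfrac12\|u\|_a,\qquad \sum_i\|w_i\|_a^2\le3\|u\|_a^2 .
$$

We have $v_{2m}=H_1\cdots H_mu$, where $H=(I-L)(I-RLR)$. For a univariate polynomial $z$, (\ref{filter}) gives $|Hz|_\pm\le|z|_\pm$. It also gives $|Hz|\le\tau|z|_\pm$, because
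$$
H=\tau L(I-RLR)(I-S)=\tau RLR\,(I-L)(I+S).
$$
Therefore
$$
\E[(1\pm(1-\varrho)t)(Hz)^2]=(1-\varrho)|Hz|_\pm^2+\varrho\,\E[(Hz)^2]\le(1+2\varrho\tau^2)|z|_\pm^2 ,
$$
and $2\varrho\tau^2=1/m$. Apply Lemma \ref{lem:transfer} in each variable in turn, with $\varphi(t)=(1-\varrho)t$. Since $\bar A$ is the Galerkin matrix of $K((1-\varrho)\xi)$, we find
$$
(v_{2m},\bar Av_{2m})\le(1+1/m)^m\|u\|_a^2\le3\|u\|_a^2 .
$$

So $u-u'$ has a splitting of the required form for which the left side of the asserted inequality is at most $6\|u\|_a^2$. Repeat the construction with $u'$, and so on. The square root of that left side is a norm on the splittings. The splittings thus sum to a splitting of $u$ of norm at most $2\sqrt6\,\|u\|_a$.
\end{proof}

The last lemma justifies the splitting by supports.

\begin{lemma}
\label{lem:supports}
If $p\ge1$, then $(1+\mu)^{-1}A\preceq A'\preceq(1+\mu)A$ with $\mu=C\log(p+1)$.
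\end{lemma}
\begin{proof}
Let $z\in\R^{p+1}$ and write $z_n=\sqrt{2n+1}\,c_n$, with $c_{p+1}=0$. We have $|c_n|\le\sum_{i=n}^p|c_i\pm c_{i+1}|$. By (\ref{squares}) and the Cauchy--Schwarz inequality,
$$
z_n^2\le(2n+1)\Big(\sum_{i=0}^p\frac1{i+1}\Big)\,z^T(I\pm J)z .
$$
The same bound holds with $J'$ in place of $J$, because $J'$ is the direct sum of a zero of order one and the Legendre matrix of order $p$. Moreover, $|\beta_{n+1}-\beta_n|\le C(n+1)^{-3}$ for $n\ge0$. Hence
$$
|z^T(J-J')z|\le2\sum_{n<p}|\beta_{n+1}-\beta_n|\,|z_nz_{n+1}|\le\mu\,z^T(I\pm J)z ,
$$
and likewise with $J'$ on the right.

It follows that $Y=J+(J-J')/\mu$ has its spectrum in $[-1,1]$. On the full index set $\{0,\dots,p\}^m$, the matrix $\mu^{-1}((1+\mu)A-A')$ is given by (\ref{A}) with $Y$ in place of $J$. In the tensor product eigenbasis of $Y$ it is block diagonal, with blocks $K(y)$ for points $y\in\Gamma$. So it is positive semidefinite, and so is its principal submatrix on $\Lambda$. Exchanging $J$ and $J'$ gives the other inequality.
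\end{proof}

An \emph{elementary operation} is a product of one of $K_0,\dots,K_m$ with a vector in $\R^{N_x}$, or a linear combination of two such vectors. The second main result is the following.

\begin{theorem}
\label{thm:lower}
Let the variables be independent and uniform on $[-1,1]$, let $K$ be admissible, and let $\Lambda$ be downward closed with $N=|\Lambda|\ge2$. Let $s$ be the largest number of nonzero entries, and $p$ the largest entry, of an index in $\Lambda$. Then
$$
\tfrac12A^{-1}\preceq B_{ML}\preceq\tfrac32A^{-1}.
$$
One application of $B_{ML}$ takes $O(Ns^{7/2}\log(p+1))$ deterministic solves and $O(Ns^{9/2}\log(p+1))$ elementary operations. Here $s\le\log_2N$ and $p<N$. The solves involve at most $2N$ points $y$, each with at most $s$ nonzero coordinates.
\end{theorem}
\begin{proof}
We first analyze $X(K,\Lambda)$ for a problem in $m$ variables, by induction on $|\Lambda|$. Let
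$$
X_1=\bar A^{-1}+\sum_{k,\pm}P_{k,\pm}(P_{k,\pm}^TAP_{k,\pm})^{-1}P_{k,\pm}^T .
$$
By the additive Schwarz identity (see \cite{xu-zikatanov}), $(u,X_1^{-1}u)$ is the minimum of $(v,\bar Av)+\sum\|w_{k,\pm}\|_a^2$ over all splittings of $u$ of the form in Lemma \ref{lem:split}. That lemma bounds the minimum by $24\|u\|_a^2$. Since $A\preceq2\bar A$, the triangle and Cauchy--Schwarz inequalities bound it from below by $\|u\|_a^2/(2m+2)$. So the spectrum of $X_1A$ lies in $[1/24,\,2m+2]$.

By Lemma \ref{lem:coarse} and the induction hypothesis, $cX_1\preceq X_0\preceq CX_1$. The constants depend neither on $M$ nor on the depth of the recursion. This gives the interval $[c_0,C_0m]$ used in (\ref{nuM}). Hence $X(K,\Lambda)$ is an approximate inverse of $A$.

Let $\mathcal{W}(\Lambda)$ be the number of deterministic solves in one application of $X(K,\Lambda)$. Then
$$
\mathcal{W}(\Lambda)\le C\nu m^{3/2}M|\Lambda|+2\nu\sum_k\mathcal{W}(\Lambda_k),\qquad
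2\nu\sum_k|\Lambda_k|\le\frac{2m\nu}{M}|\Lambda|=\frac{|\Lambda|}2 .
$$
By induction, $\mathcal{W}(\Lambda)\le2C\nu m^{3/2}M|\Lambda|=O(m^{7/2}|\Lambda|)$.

Each matrix that occurs in the recursion has the form $I\otimes K_0+\sum_k(y_kI+b_kG_k)\otimes K_k$ with scalars $y_k$ and $b_k$, where $y\in(-1,1)^m$ is the center of a box in $\Gamma$. Its mean matrix is $K(y)$. A product with it, as well as the transfers in (\ref{X0}), takes $O(m)$ elementary operations per index. The same recursion therefore gives $O(m^{9/2}|\Lambda|)$ elementary operations. The total size of the index sets at least halves from one level to the next, so there are at most $2|\Lambda|$ nonempty subproblems. Each uses one point $y$.

We apply these bounds to the blocks of $A'$. They have at most $s$ variables each, and their sizes add up to $N$. By Lemma \ref{lem:supports}, $O(\log(p+1))$ outer Chebyshev steps suffice. Each product with $A$ takes $O(sN)$ elementary operations, because $G_1,\dots,G_m$ have at most $2sN$ nonzero entries in total. Finally, $\prod_k(\alpha_k+1)\le N$ for $\alpha\in\Lambda$, which gives $s\le\log_2N$ and $p<N$.
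\end{proof}

\section{Computational cost}
\label{sec:cost}

Neither preconditioner needs exact deterministic solves. Suppose each $K(y)^{-1}$ is replaced by a fixed SPD matrix between $\mu_1K(y)^{-1}$ and $\mu_2K(y)^{-1}$. In Theorem \ref{thm:main}, the condition number grows by at most the factor $\mu_2/\mu_1$. In Theorem \ref{thm:lower}, only the innermost iterations change, and the work grows by a factor $O(\sqrt{\mu_2/\mu_1})$.

The points and vectors of Theorem \ref{thm:main} are computed once and serve for all coefficients and meshes. In this precomputation the tensor Gauss rule may be replaced by any positive rule that reproduces $\E[v^2]$ on $Y_j$ up to a fixed factor, such as the random rules of \cite{cohen-migliorati}. The two transforms in (\ref{B}) take $O(N^2N_x)$ arithmetic operations. So $B$ is optimal in the number of deterministic solves, but we do not claim that it is optimal in total work. The multilevel preconditioner has no such transforms and leads to the following bound, in exact real arithmetic.

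\begin{corollary}
\label{cor:time}
Consider (\ref{model}) and (\ref{coef}) with independent uniform variables, a downward closed set $\Lambda$ with $N\ge2$, and linear finite elements on a shape regular simplicial mesh. Let the element averages of $\bar a$ and the $a_k$ be given, and let $0<\varepsilon\le\frac12$. A randomized algorithm solves the Galerkin system to relative accuracy $\varepsilon$ in the energy norm, with probability at least $1-1/(N_xN)$, in an expected number of
$$
O\big(N_xN\,\log^C(N_xN)\,\log(1/\varepsilon)\big)
$$
arithmetic operations. The implied constant depends only on $d$ and the shape regularity.
\end{corollary}
\begin{proof}
On an element $T$ of diameter $h_T$, the energy of a linear function is equivalent to $h_T^{d-2}$ times the average of $a(\cdot,y)$ over $T$ times the sum of the squared differences along the edges. The constants depend only on $d$ and the shape regularity. Thus $K(y)$ is spectrally equivalent to the Laplacian of a connected weighted graph with $O(N_x)$ edges, in which the boundary nodes are merged into one grounded vertex; compare \cite{bhv}.

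For a connected graph with $n$ vertices and $O(n)$ edges, and for $b>1$, the algorithm of \cite[Theorem 3.1]{kyng} computes a Cholesky factorization in expected time, and of expected size, $O(b^2n\log^3n)$. With probability at least $1-2n^{-b}$, the factored matrix lies between $\frac12$ and $\frac32$ times the Laplacian. We use it with $n=N_x+1$ and $b=3+2\log_2N$ for each of the at most $2N$ points of Theorem \ref{thm:lower}. All factorizations succeed with the stated probability. They then serve as inexact deterministic solvers, and every elementary operation costs $O(N_x)$. Finally, $O(\log(1/\varepsilon))$ Richardson steps preconditioned by $B_{ML}$ give the required accuracy.
\end{proof}

\section{Conclusions}

The stochastic Galerkin matrix on a total degree space cannot be decoupled exactly. For scalar diffusion with a nonnegative affine coefficient of positive mean and independent variables of type (\ref{beta}), we have shown that it can be decoupled up to a constant factor, with $(1+\eta)N$ deterministic problems and a constant that depends only on $\eta$. For uniform variables, a polylogarithmic overhead suffices for every admissible family and every downward closed index set, and the remaining operations are sparse. The constants in our estimates are large and have not been optimized, and we report no numerical experiments. Gaussian, dependent and nonaffine inputs are not covered. We also do not know whether Theorem \ref{thm:main} holds with exactly $N$ points and a bounded condition number, or for all admissible families.

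\end{document}
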